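# Smoothness Adds Over Cliques In The Lauritzen-Chen Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lauritzen-Chen (L-C) likelihood writes a conditional Markov random field using one univariate conditional density for each vertex and one generalized odds ratio for each clique. A natural semi-parametric model leaves the univariate terms non-parametric and gives the odds ratios a parametric form.

We ask how smooth the univariate terms must be for a given odds ratio to be estimable at the root-$n$ rate. Suppose the term of vertex $k$ has Hölder smoothness $s_k$ in its $d_k$ parents. We show that the parameter of a clique $C$ is root-$n$ estimable if and only if $\sum_{k\in C}s_k/d_k\ge 1/2$. Vertices outside the clique play no role, and a high order interaction may be root-$n$ estimable when none of the interactions it contains is.

We also find the smallest attainable asymptotic variance, apart from boundary cases. Every set of vertices whose sum falls below $1/2$ acts as an unrestricted interaction, whether or not it is a clique. The semi-parametric efficiency bound can therefore be unattainable, by an arbitrarily large factor, even when every odds ratio is root-$n$ estimable. The results extend to Markov equivalence classes of directed acyclic graphs.

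## 1 INTRODUCTION

Conditional Markov random fields (CMRFs) describe the dependence among several outcomes given covariates. They are also the building blocks of chain graph models (Lauritzen, 1996) and, through essential graphs, of Markov equivalence classes of directed acyclic graphs (DAGs).

Shpitser (2023) combined the clique factorization of Lauritzen (1996) and the odds ratio decomposition of Chen (2007) into the Lauritzen-Chen (L-C) likelihood. It has a univariate conditional density for each outcome and a generalized odds ratio for each clique. That paper suggests fitting the univariate terms by flexible regression while keeping the odds ratios parametric, and leaves estimation open.

Since the terms are variationally independent, each univariate term may have its own smoothness. Which odds ratios can then be estimated at the root-$n$ rate, and how precisely?

For two outcomes, doubly robust estimators of the odds ratio were given by Chen (2007) and Tchetgen Tchetgen et al. (2010), and a machine learning version by Liu et al. (2020). Tchetgen Tchetgen (2012) studied multiply robust estimation of an odds ratio interaction, and Chen et al. (2015) studied likelihood inference with several non-parametric components.

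The closest sharp results concern the expected conditional covariance, which involves two regressions on $d$ covariates. It is root-$n$ estimable exactly when their smoothness indices sum to at least $d/2$ (Robins et al., 2008, 2009). Above this threshold the efficiency bound is attainable without smoothness of the covariate density (Liu et al., 2017; Newey and Robins, 2018; McClean et al., 2024). It is also known that efficiency bounds can fail to be attainable without enough smoothness (Ritov and Bickel, 1990; Robins and Ritov, 1997; Young and Shah, 2024). We know of no sharp threshold for interactions among three or more outcomes, nor of an exact attainable variance for them.

In this paper we give both. The threshold for a clique is a sum over its vertices (Theorem 1). The best variance comes from a nuisance space that is larger than the nuisance tangent space, and is determined by the sets of vertices that fall below the threshold (Theorem 2).

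Section 2 defines the model, and Section 3 illustrates why smoothness adds. Section 4 describes the two constructions we need, and Section 5 proves the main results. Section 6 treats DAG models. We close with examples and a discussion of limitations.

## 2 PRELIMINARIES

Consider a conditional undirected graph with random vertices $V=(V_1,\dots,V_K)$ and fixed vertices $W\in[0,1]^d$. We identify sets of random vertices with subsets of $\{1,\dots,K\}$. Vertex $k$ has $d_k\ge1$ parents $W_{\mathrm{pa}(k)}$, and $\mathcal C$ is the set of cliques of size at least two.

The state space $\mathcal X_k$ of $V_k$ is a finite set or $[0,1]$. It carries the uniform probability measure $\nu_k$ and a reference value $v_k^*$. We put $\nu=\otimes_k\nu_k$ and write $\|\cdot\|$ for the norm of $L^2(\nu)$.

The semi-parametric L-C likelihood is
$$
p(v\mid w)=Z(w)^{-1}\prod_{k=1}^K q_k(v_k\mid w_{\mathrm{pa}(k)})\prod_{C\in\mathcal C}\exp\{\gamma_C^\top T_C(v_C,w)\}.\tag{1}
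$$
Each $T_C$ is a known Hölder continuous vector function with linearly independent components. It vanishes whenever $v_k=v_k^*$ for some $k\in C$. In a CMRF it depends on $w$ only through the common parents of $C$, but we do not need this.

The univariate terms are $q_k=p(v_k\mid v_{-k}^*,w)$. We parameterize them by $\alpha_k=\log\{q_k(v_k\mid\cdot)/q_k(v_k^*\mid\cdot)\}$. Möbius inversion gives
$$
\sum_{B\subseteq C}(-1)^{|C\setminus B|}\log p(v_B,v^*_{-B}\mid w)=
\begin{cases}\alpha_k(v_k,w_{\mathrm{pa}(k)}),&C=\{k\},\\ \gamma_C^\top T_C(v_C,w),&C\in\mathcal C.\end{cases}\tag{2}
$$

Fix $s_1,\dots,s_K>0$, $\beta\in(0,1]$ and $L>1$. Let $\|\alpha_k\|_k$ be the supremum over $v_k$ of the Hölder $C^{s_k}$ norm of $\alpha_k(v_k,\cdot)$, plus the supremum over $w$ of its $\beta$-Hölder seminorm in $v_k$. The model $\mathcal P$ consists of the laws $P$ with density $p(v\mid w)\mu(w)$ such that
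$$
|\gamma|_\infty\le L,\qquad \|\alpha_k\|_k\le L\ \text{ for all }k,\qquad 1/L\le\mu\le L.
$$
The covariate density $\mu$ is unknown and need not be smooth. A law is *interior* if it satisfies these constraints with a constant smaller than $L$. We use the distance
$$
\mathrm{dist}(P,P')=|\gamma-\gamma'|+\sum_k\|\alpha_k-\alpha_k'\|_k+\|\mu-\mu'\|_\infty .
$$

The data are $n$ independent copies $(V^i,W^i)$. On $\mathcal P$, the functions $p$, $q_k$ and $Z$ are uniformly bounded above and away from zero, and the $q_k(v_k\mid\cdot)$ are uniformly bounded in $C^{s_k}$. Constants in $O(\cdot)$ and $\lesssim$ are uniform over $\mathcal P$.

## 3 ROUGH SETS AND SPURIOUS INTERACTIONS

Define
$$
a_k=s_k/d_k,\qquad a(B)=\sum_{k\in B}a_k,\qquad \rho(v,w)=\frac{\prod_k q_k}{p}=Z(w)\,e^{-\gamma^\top T(v,w)}.
$$
The next two paragraphs are motivation only.

Consider three binary outcomes. Weighting by $\rho$ makes them conditionally independent. This is the device behind the doubly robust estimators of Chen (2007) and Tchetgen Tchetgen et al. (2010). For any functions $m_k$,
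$$
E\Big[\rho\prod_{k=1}^3\{V_k-m_k(W)\}\,\Big|\,W\Big]=\prod_{k=1}^3\{q_k(1\mid W_{\mathrm{pa}(k)})-m_k(W)\}.
$$
Taking $m_k$ from a nearest neighbor in the sample gives a bias of order $n^{-a_k}$ in the $k$th factor, and so $n^{-(a_1+a_2+a_3)}$ in the product. The difficulty is that $\rho$ contains all the odds ratios, and some of them may only be estimable slowly.

Conversely, multiply each $q_k$ by $1+\delta_k\sigma_kf_k(v_k)$ on a small cube of covariate values, where the random signs are uniform subject to $\sigma_1\sigma_2\sigma_3=1$. The product of the three factors has mean $1+\delta_1\delta_2\delta_3f_1f_2f_3$. Ignoring normalization, an observation that is alone in its cube sees a three-way interaction. Smoothness permits $\delta_k$ of order nearly $n^{-a_k}$, so this spurious interaction exceeds $n^{-1/2}$ if $a_1+a_2+a_3<1/2$. The vertices need not be adjacent.

Accordingly, we call a set $B$ *rough* if $a(B)<1/2$. Let $\Delta$ be the family of rough sets, including the empty set, and put
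$$
\mathcal N=\sum_{k=1}^K L^2(V_k,W_{\mathrm{pa}(k)})+\sum_{B\in\Delta}L^2(V_B,W).\tag{3}
$$
Under the uniform measure on all $K+d$ coordinates, $\mathcal N$ is an orthogonal sum of subspaces in the decomposition of Hoeffding (1948). It is therefore closed in $L^2(P)$ for every $P\in\mathcal P$.

A *complex* is a non-empty family $\Gamma$ of vertex sets that is closed under taking subsets. We write $\gamma^\Gamma$ and $T^\Gamma$ for the vectors that stack $\gamma_C$ and $T_C$ over the cliques *outside* $\Gamma$. Let $R_P$ be the residual of $T^\Delta$ after projection on $\mathcal N$ in $L^2(P)$, and define
$$
I(P)=E_P[R_PR_P^\top].\tag{4}
$$

**Lemma 1.** *If a complex $\Gamma$ contains all singletons, then $u^\top T^\Gamma\in\sum_{B\in\Gamma}L^2(V_B,W)$ implies $u=0$. In particular, $I(P)$ is positive definite.*

*Proof:* Let $f=u^\top T^\Gamma$ and fix a clique $C\notin\Gamma$. No member of $\Gamma$ contains $C$, so $\sum_{A\subseteq C}(-1)^{|C\setminus A|}f(v_A,v'_{-A},w)=0$ for almost every $(v,v',w)$. By continuity this holds everywhere. At $v'=v^*$ the sum equals $u_C^\top T_C$, so $u_C=0$. For the last claim, let $\Gamma$ consist of $\Delta$ and all singletons. $\square$

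## 4 MATCHED STATISTICS AND RANDOM PERTURBATIONS

We first construct an update for $\gamma^\Gamma$, where $\Gamma$ is any complex. As in the double cross-fitting of Newey and Robins (2018) and McClean et al. (2024), each nuisance function receives its own undersmoothed estimate from a separate sample.

For finite signed measures $\lambda=(\lambda_1,\dots,\lambda_K)$ and a function $H$ of $v$, define
$$
Q_B(\lambda)H(v)=\int H\,d\Big[\bigotimes_{k\in B}\{\lambda_k(\mathcal X_k)\delta_{v_k}-\lambda_k\}\otimes\bigotimes_{k\notin B}\lambda_k\Big],\qquad Q(\lambda)=\sum_{B\notin\Gamma}Q_B(\lambda),
$$
where $\delta_{v_k}$ is a point mass. These operators are linear in each $\lambda_k$. We identify densities with measures. If the $\lambda_k$ are probability measures, $Q_B(\lambda)H$ is the $B$ term of the Hoeffding decomposition of $H$. In that case $Q(\lambda)H$ is the residual of $H$ on $\sum_{B\in\Gamma}L^2(V_B)$ under $\otimes_k\lambda_k$.

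We use an *evaluation* sample of size $n$ and $K$ *auxiliary* samples, all independent. We also use a pilot value $(\hat\gamma,\hat\alpha)$ that is independent of these samples and obeys the constraints of $\mathcal P$. It determines $\hat q_k$, $\hat Z$, $\hat p$ and $\hat\rho$. We write $q_k^i=q_k(\cdot\mid W^i_{\mathrm{pa}(k)})$, and use $q^i$ both for the list of these densities and for their product. The same convention applies to $\hat q^i$.

**Matching.** Fix an integer $\bar s\ge\max_ks_k$. All polynomials below have degree at most $\bar s$. For each $k$, partition $[0,1]^{d_k}$ into congruent cubes, called *$k$-cells*, with volume of order $x\le1$.

Choose small disjoint balls in the unit cube around a set of nodes for which polynomial interpolation is uniquely solvable. Any choice of one point from each ball then has uniformly bounded Lagrange polynomials. Rescale these balls to every $k$-cell.

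A $k$-cell is *full* if each of its balls contains $W^j_{\mathrm{pa}(k)}$ for at least $m$ observations $j$ of the $k$th auxiliary sample. In a full cell, use the covariates to select $m$ disjoint tuples $J$, each with one observation from every ball. Let $\ell_j$, $j\in J$, be the Lagrange polynomials of the tuple.

Let $\mathcal E$ be the set of evaluation observations whose $K$ cells are all full. Let $N_i$ count the members of $\mathcal E$ that share at least one cell with $i$. For $i\in\mathcal E$, put
$$
\Lambda_k^i=\frac1m\sum_{J}\Big\{\prod_{j\in J}\hat\rho(V^j,W^j)\Big\}\sum_{j\in J}\ell_j(W^i_{\mathrm{pa}(k)})\,\delta_{V^j_k},
$$
where $J$ runs over the tuples in the $k$-cell of $i$.

**The update.** Let $H_i\in L^2(\nu)$, $i\in\mathcal E$, be vector functions of the dimension of $\gamma^\Gamma$, determined by the pilot and the covariates. Define
$$
\psi_i=\hat\rho(V^i,W^i)\,Q(\Lambda^i)H_i(V^i),\qquad
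\hat I=\frac1n\sum_{i\in\mathcal E}\int \{Q(\hat q^i)H_i\}\,T^\Gamma(\cdot,W^i)^\top\hat q^i\,d\nu,
$$
$$
\tilde\gamma^\Gamma=\hat\gamma^\Gamma+\hat I^{-1}\frac1n\sum_{i\in\mathcal E}\psi_i.\tag{5}
$$
If $\hat I$ is singular we keep the pilot.

Let $G_{ik}$ be the function of $v_k$ obtained by integrating $H_i$ against $\hat q_l^i$ for all $l\ne k$ and subtracting the $\nu_k$-mean. The array $(H_i)$ is *balanced* if, for every $k$ with $\{k\}\notin\Gamma$, every $k$-cell and every polynomial $f$,
$$
\sum_{i\in\mathcal E\text{ in the cell}}f(W^i_{\mathrm{pa}(k)})\,G_{ik}=0 .
$$
There is nothing to check when $\Gamma$ contains all singletons.

**Proposition 1.** *Let $\sigma=\min_{B\notin\Gamma}a(B)$, let $\eta\ge0$, and suppose $\eta+\max_kx^{a_k}\le\kappa\le1$. Assume that $(H_i)$ is balanced and that*
$$
\|\hat\alpha_k-\alpha_k\|_\infty\le c_0\kappa,\qquad |\hat\gamma_C-\gamma_C|\le c_0\,(x^{a(C)}+\eta)\tag{6}
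$$
*for all $k$ and all $C\in\mathcal C$. Put $U_i=\rho(V^i,W^i)\,Q(q^i)H_i(V^i)$. Then*
$$
\frac1n\sum_{i\in\mathcal E}\psi_i=\hat I\,(\gamma^\Gamma-\hat\gamma^\Gamma)+\frac1n\sum_{i\in\mathcal E}U_i+\mathrm{Rem}.
$$
*Conditionally on the pilot and all covariates, the $U_i$ are independent with mean zero, and*
$$
E|\mathrm{Rem}|^2\lesssim\frac1n\sum_{i\in\mathcal E}\|H_i\|^2\Big[(x^\sigma+\eta\kappa)^2+\frac1n\Big\{\kappa^2+\frac1m+N_i\Big(\frac1{m^2}+\frac{\kappa^2}m\Big)\Big\}\Big].\tag{7}
$$
*The constant depends only on the model and on $c_0$.*

Condition (6) allows a large error in the odds ratio of a rough clique. Such an error enters the bias only when multiplied by errors at enough other vertices to cover a set outside $\Gamma$.

The second construction shows that every direction in $\mathcal N$ can be imitated by perturbations that leave the odds ratios fixed. Random perturbations on small cubes are standard in lower bounds for rates (Ritov and Bickel, 1990; Robins et al., 2009). Here we arrange them into a locally asymptotically normal family, which gives exact constants.

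**Proposition 2.** *Let $P_0$ be interior. There is a set $\mathcal S$ of bounded functions whose span is dense in $\{f\in\mathcal N:E_0[f\mid W]=0\}$, with the following property. Given $S_1,\dots,S_t\in\mathcal S$, put*
$$
S=(T-E_0[T\mid W],S_1,\dots,S_t),\qquad\Sigma=E_0[SS^\top].
$$
*There are priors $\Pi_{n,\theta}$, indexed by $\theta=(u,u')\in\mathbb R^{\dim\gamma}\times\mathbb R^t$, such that for every fixed $\theta$ and $r>0$:*

1. *For large $n$, $\Pi_{n,\theta}$ is supported on laws $P\in\mathcal P$ with $\mathrm{dist}(P,P_0)\le r$ and $\gamma=\gamma_0+u/\sqrt n$.*
2. *The mixtures $\mathbb M_{n,\theta}=\int P^n\,d\Pi_{n,\theta}(P)$ satisfy, under $\mathbb M_{n,0}$,*
$$
\log\frac{d\mathbb M_{n,\theta}}{d\mathbb M_{n,0}}=\theta^\top X_n-\tfrac12\theta^\top\Sigma\theta+o_P(1),\qquad X_n\Rightarrow N(0,\Sigma).
$$

*If every random vertex has all of $W$ as its parents, the priors can be chosen to keep $\mu=\mu_0$.*

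Both propositions are proved in the Appendix.

## 5 THE SUM RULE AND THE ATTAINABLE VARIANCE

We start from a crude pilot.

**Lemma 2.** *There are $c>0$ and an estimator $(\hat\gamma,\hat\alpha)$ obeying the constraints of $\mathcal P$ such that $|\hat\gamma-\gamma|+\sum_k\|\hat\alpha_k-\alpha_k\|_\infty=O_P(n^{-c})$, uniformly over $\mathcal P$.*

*Proof:* The densities (1) are uniformly Hölder continuous in $(v,w)$ with some positive exponent. Form a histogram estimate of $p(v\mid w)$ with side of order $n^{-1/\{4(K+d)\}}$ in each continuous coordinate. Its population version is a local average of $p$, whatever $\mu$ is. Every bin has probability at least of order $n^{-1/4}$, and by Hoeffding's inequality all bin frequencies are accurate to $O_P(\sqrt{\log n/n})$. The histogram thus has uniform error $O_P(n^{-c})$ for some $c\in(0,1)$.

Choose the nearest element, in the uniform norm, of a finite $1/n$-net of the densities (1). Its error has the same order. The claim follows from (2) and the linear independence of the components of each $T_C$. $\square$

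We take $c\le\min(1/2,a_1,\dots,a_K)$ from now on.

**Theorem 1 (Sum rule).** *The parameter $\gamma_C$ is root-$n$ estimable uniformly over $\mathcal P$ if and only if $\sum_{k\in C}s_k/d_k\ge1/2$. More precisely:*

*(i) There is an estimator with $|\hat\gamma_C-\gamma_C|=O_P(n^{-a(C)}+n^{-1/2})$ for all $C\in\mathcal C$, uniformly over $\mathcal P$.*

*(ii) Let $a(C)<1/2$, let $P_0$ be interior, and let $e\neq0$. For all $r,M>0$ and every sequence of estimators $\hat t_n$,*
$$
\sup_{\mathrm{dist}(P,P_0)\le r}P\big(\sqrt n\,|\hat t_n-e^\top\gamma_C|>M\big)\to1 .
$$

*Proof:* (i) Split the data into a fixed number of equal parts. This changes $n$ only by a constant factor. Apply Lemma 2 to the first part. We keep this $\hat\alpha$ and improve $\hat\gamma$ in rounds, each of which uses $K+1$ new parts.

In a round, for each clique $C$ apply (5) with
$$
\Gamma=\{B:B\not\supseteq C\},\qquad H_i=T^\Gamma(\cdot,W^i),\qquad m=1,\qquad x=b/n,
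$$
where $b$ is a large constant. Retain the $C$ block, truncated to $[-L,L]$ in each coordinate. Here $\Gamma$ contains all singletons and $\sigma=a(C)$.

We check that $\hat I^{-1}=O_P(1)$. The $i$th summand of $\hat I$ is the Gram matrix of the residual of $T^\Gamma(\cdot,W^i)$ on $\sum_{B\in\Gamma}L^2(V_B)$ under $\hat q^i$. It is bounded below by a constant times $\Omega(W^i)$, the corresponding matrix under $\nu$. The function $\Omega$ is bounded, and $\int\Omega(w)\,dw$ is positive definite by Lemma 1.

It therefore suffices that $\mathcal E$ omit only a small fraction of the evaluation sample. A cell fails to be full with probability exponentially small in $b$. The total volume of such cells changes by $O(x)$ when one auxiliary observation changes, so its variance is $O(nx^2)=o(1)$ by the Efron-Stein inequality. For large $b$, the omitted fraction is thus as small as required, with probability tending to one.

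Next, $\|H_i\|=O(1)$, $\sum_iN_i=O_P(n)$ and $n^{-1}\sum_iU_i=O_P(n^{-1/2})$. Suppose that before the round all errors are $O_P(n^{-a(C)}+\eta)$, with $\eta\lesssim n^{-c}$. Then (6) holds with $\kappa$ of order $n^{-c}$, with probability arbitrarily close to one when $c_0$ is large. By Proposition 1, the errors after the round are
$$
O_P(n^{-a(C)}+\eta\,n^{-c}+n^{-1/2}).
$$
Initially $\eta=n^{-c}$, so $\lceil1/(2c)\rceil$ rounds suffice.

(ii) Choose $u$ supported on the $C$ block with $e^\top u_C=3M$, and fix an integer $j_0$. Since $C$ is rough, $u^\top T\in\mathcal N$. In Proposition 2 we can therefore choose $S_1,\dots,S_t$ and $\theta=(u,u')$ so that $\theta^\top\Sigma\theta$ is arbitrarily small.

The total variation distance between $\mathbb M_{n,j\theta}$ and $\mathbb M_{n,0}$ is the $\mathbb M_{n,0}$-mean of $(1-d\mathbb M_{n,j\theta}/d\mathbb M_{n,0})_+$. By Proposition 2, we can make it at most $1/j_0$ for all $j\le j_0$ and large $n$.

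The events $\{|\sqrt n(\hat t_n-e^\top\gamma_{0,C})-3Mj|\le M\}$, $1\le j\le j_0$, are disjoint. One of them has probability at most $1/j_0$ under $\mathbb M_{n,0}$, and hence at most $2/j_0$ under its own mixture $\mathbb M_{n,j\theta}$. Some law in the support of $\Pi_{n,j\theta}$ then gives the event in (ii) probability at least $1-2/j_0$. Since $j_0$ is arbitrary, the result follows. $\square$

By a *loss* we mean a bounded continuous function $\Phi\ge0$ with convex, symmetric sublevel sets.

**Theorem 2 (Attainable variance).** *Let $I$ be given by (3) and (4).*

*(i) For every interior $P_0$, every $r>0$, every loss $\Phi$ and every sequence of estimators $\hat\gamma^\Delta$,*
$$
\liminf_{n\to\infty}\ \sup_{\mathrm{dist}(P,P_0)\le r}E_P\,\Phi\big(\sqrt n(\hat\gamma^\Delta-\gamma^\Delta)\big)\ \ge\ E\,\Phi\big(N(0,I(P_0)^{-1})\big).
$$

*(ii) Suppose no set $B$ has $a(B)=1/2$. There is a single estimator $\tilde\gamma^\Delta$ such that, for all $P_0,P_n\in\mathcal P$ with $\mathrm{dist}(P_n,P_0)\to0$,*
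$$
\sqrt n\,\{\tilde\gamma^\Delta-\gamma^\Delta(P_n)\}\Rightarrow N(0,I(P_0)^{-1})\quad\text{under }P_n.
$$
*Thus $\tilde\gamma^\Delta$ attains the bound in (i) as $r\to0$.*

*Proof:* (i) We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose a sequence of experiments indexed by $\theta=(u,u')$ has the expansion in Proposition 2, with $\Sigma$ non-singular. The theorem states that, for any statistics $t_n$,
$$
\sup_{F\text{ finite}}\liminf_n\max_{\theta\in F}E_{n,\theta}\Phi(t_n-u)\ge E\,\Phi\big(N(0,(\Sigma^{-1})_{uu})\big).
$$
Restrict $u$ to the coordinates of $\gamma^\Delta$, and choose $S_1,\dots,S_t$ linearly independent. The corresponding $\Sigma$ is non-singular by Lemma 1. Take $t_n=\sqrt n(\hat\gamma^\Delta-\gamma_0^\Delta)$. For large $n$, the risk under each mixture is at most the supremum in (i).

The matrix $(\Sigma^{-1})_{uu}$ is the inverse covariance of the residual of $T^\Delta$ on $L^2(W)+\mathrm{span}(S_1,\dots,S_t)$. By the density of the span of $\mathcal S$, it can be made arbitrarily close to $I(P_0)^{-1}$.

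(ii) Reserve $K+1$ samples of size $\lfloor n/\log n\rfloor$. One supplies the pilot of Theorem 1(i), and the others are auxiliary. The remaining $n\{1-o(1)\}$ observations form the evaluation sample, whose size we again denote by $n$. Take
$$
\Gamma=\Delta,\quad x=\frac{\log^5n}{n},\quad m=\lceil\log^3n\rceil,\quad \eta=\Big(\frac{\log n}{n}\Big)^{1/2},\quad\kappa=n^{-c/2}.
$$
Then (6) holds with probability arbitrarily close to one when $c_0$ is large. By Chernoff bounds, with probability tending to one all cells are full and $\max_iN_i\lesssim\log^5n$. Since $\sigma>1/2$, (7) gives $\mathrm{Rem}=o_P(n^{-1/2})$ for any balanced array with $n^{-1}\sum_i\|H_i\|^2=O_P(1)$.

*Choice of the array.* Let $\hat\mu$ be a histogram estimate of $\mu$ from the pilot sample, with the bin side of Lemma 2, clipped to $[1/L,L]$. It converges to $\mu_0$ in $L^1$, in probability. Let $\hat R$ be the residual of $T^\Delta$ on $\mathcal N$ under the weight $\hat p\hat\mu$, and put $\hat H=\hat R/\hat\rho$.

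For each $k$ with $\{k\}\notin\Delta$, form the functions $G_{ik}$ of the array $\hat H(\cdot,W^i)$. Regress them by least squares on polynomials in $W^i_{\mathrm{pa}(k)}$, within each $k$-cell and pointwise in $v_k$. Call the fitted values $F_{ik}$, and set
$$
H_i=\hat H(\cdot,W^i)-\sum_{k:\{k\}\notin\Delta}F_{ik}.
$$
Subtracting $F_{ik}$ replaces $G_{ik}$ by its regression residual and does not change $G_{il}$ for $l\neq k$. So this array is balanced.

*Convergence of the array.* Let $f,f'$ be weights bounded above and away from zero, with residuals $R,R'$. The components of $R-R'$ lie in $\mathcal N$, so
$$
\int|R-R'|^2f'=\int(R-R')^\top R\,(f'-f).
$$
Hence $\|R-R'\|_{L^2}\lesssim\|R(f'-f)\|_{L^2}$. By dominated convergence, $R_n:=R_{P_n}$ tends to $R_{P_0}$ in $L^2$, and so does $\hat R$ in probability. Put $H^\circ=R_n/\rho$, with $\rho$ computed at $P_n$. We claim that
$$
\frac1n\sum_i\|H_i-H^\circ(\cdot,W^i)\|^2=o_P(1).\tag{8}
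$$
This holds with $\hat H(\cdot,W^i)$ in place of $H_i$, so it remains to bound the $F_{ik}$.

Define $G_k^\circ(v_k,w)$ from $H^\circ$ and the true $q$ in the same way as $G_{ik}$. Least squares is a contraction, so it suffices to bound the fitted values of $G^\circ_k(\cdot,W^i)$. Orthogonality of $R_n$ to $L^2(V_k,W_{\mathrm{pa}(k)})$ gives $E[G_k^\circ(\cdot,W)\mid W_{\mathrm{pa}(k)}]=0$. Given the values $W^i_{\mathrm{pa}(k)}$, the squared norms of these fitted values therefore have expected sum $\sum_ih_iY_i$. Here the $h_i\in[0,1]$ are the leverages, and $Y_i=E[\|G_k^\circ(\cdot,W^i)\|^2\mid W^i_{\mathrm{pa}(k)}]$.

We have $\sum_ih_i=O(1/x)=o(n)$. The $Y_i$ are uniformly integrable because $R_n$ converges in $L^2$. The bound $\sum_ih_iY_i\le y\sum_ih_i+\sum_iY_i1\{Y_i>y\}$, valid for every $y>0$, now proves (8).

*Conclusion.* Orthogonality of $R_n$ to $L^2(V_B,W)$ for $B\in\Delta$ gives $Q(q)H^\circ=H^\circ$ at almost every $w$. By (8) and a conditional variance bound, $n^{-1/2}\sum_i\{U_i-R_n(V^i,W^i)\}=o_P(1)$. Also by (8),
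$$
\hat I=\frac1n\sum_iE[R_n(T^\Delta)^\top\mid W^i]+o_P(1)=I(P_0)+o_P(1).
$$
Proposition 1 and the Lindeberg central limit theorem complete the proof. $\square$

The classical efficient score for $\gamma^\Delta$ is the residual of $T^\Delta$ on
$$
L^2(W)+\sum_kL^2(V_k,W_{\mathrm{pa}(k)})+\mathrm{span}\{\text{components of }T_C:C\in\mathcal C\cap\Delta\}.
$$
Its covariance $I_{\rm cl}$ gives the semi-parametric efficiency bound $I_{\rm cl}^{-1}$.

**Corollary 1.** *Suppose no set has $a(B)=1/2$. The efficiency bound for $\gamma^\Delta$ is attainable at an interior law, in the sense of Theorem 2, if and only if the classical efficient score has mean zero given $(V_B,W)$ for every rough $B$. This holds if all random vertices have all of $W$ as parents and $s_j+s_k>d/2$ for all $j\ne k$, adjacent or not.*

*Proof:* The space displayed above is contained in $\mathcal N$. So $I_{\rm cl}-I$ is the covariance of the projection of the classical efficient score on $\mathcal N$, and it vanishes exactly under the stated condition. In the last case rough sets have at most one element, and the two spaces coincide. $\square$

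## 6 BAYESIAN NETWORK MODELS

The L-C likelihood of a Markov equivalence class of DAGs is a product over the blocks of its essential graph. Each factor is a CMRF for a block given its parents, and the factors are variationally independent (Shpitser, 2023).

**Corollary 2.** *Suppose a block $V$ of an essential graph has parents $W\in[0,1]^d$, $d\geq1$, and the law of $(V,W)$ lies in $\mathcal P$. Then Theorems 1 and 2 hold for the odds ratios of this block, with $a(B)=\sum_{k\in B}s_k/d$. They hold among estimators that use all variables in the network, even if all other factors are known.*

*Proof:* An essential graph is a chain graph with no induced subgraph $A\to B-C$ (Andersson et al., 1997, Theorem 4.1). All vertices of a block therefore have the same parents. The estimators in Theorems 1 and 2 use only $(V,W)$.

For the lower bounds, fix all other factors, which fixes $\mu$. Use the version of Proposition 2 with $\mu=\mu_0$. The other factors cancel from the likelihood ratios of the mixtures, so the expansion and both lower bounds are unchanged. $\square$

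## 7 EXAMPLES

**Higher order interactions can be easier to estimate.** Suppose all univariate terms have smoothness $s$ in the same $d$ parents. By Theorem 1, $\gamma_C$ is root-$n$ estimable exactly when $|C|\ge d/(2s)$.

Consider the block $\{D,E,F\}$ in Figure 1(e) of Shpitser (2023), a triangle with two parents. Let the parents be continuous and the three outcomes binary, with $T_C=\prod_{k\in C}v_k$ and $s=2/5$. Pairs have $a(C)=2/5$ and the triple has $a(C)=3/5$. None of the three pairwise odds ratios is root-$n$ estimable, but the three-way term, a ratio of two odds ratios, is.

At each $w$, the orthogonal complement of $\mathcal N$ is spanned by $(-1)^{v_1+v_2+v_3}/p(v\mid w)$. Hence
$$
I=E\Big[\Big\{\sum_v\frac1{p(v\mid W)}\Big\}^{-1}\Big],
$$
the average over $W$ of the precision given by the formula of Woolf (1955).

**A missing edge can be unusable.** Consider the path $V_1-V_2-V_3$ with common parents, states $\pm1$ and reference value $-1$. Let $T_{jk}=(v_j+1)(v_k+1)$ on each edge. Take
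$$
p_0(v\mid w)\propto\exp(\gamma_{12}v_1v_2+\gamma_{23}v_2v_3),
$$
with $\mu_0$ uniform and $L$ large enough that $P_0$ is interior. Suppose $a_2>1/2$ and $a_1+a_3<1/2$. Both edge parameters are root-$n$ estimable, but the non-adjacent pair $\{1,3\}$ is rough.

Under $P_0$, the variables $X=V_1V_2$ and $Y=V_2V_3$ are independent, with means $\tanh\gamma_{12}$ and $\tanh\gamma_{23}$. Each $V_k$ is orthogonal to all functions of $(X,Y,W)$. Thus $I_{\rm cl}$ is the covariance matrix of $(X,Y)$, and the efficiency bound for $\gamma_{12}$ is $\cosh^2\gamma_{12}$.

The space $\mathcal N$ also contains $V_1V_3=XY$. So $I^{-1}$ is a block of the inverse information of the saturated $2\times2$ table for $(X,Y)$, in which $\gamma_{12}=\frac14\sum_{x,y}x\log P(x,y)$. The smallest attainable variance for $\gamma_{12}$ is
$$
\frac1{16}\sum_{x,y}\frac1{P_0(X=x,Y=y)}=\cosh^2\gamma_{12}\,\cosh^2\gamma_{23}.
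$$
It exceeds the efficiency bound by the factor $\cosh^2\gamma_{23}$, which can be arbitrarily large. This remains so if the covariate density is known.

## 8 DISCUSSION

We have shown that in the semi-parametric L-C likelihood, root-$n$ estimability and the best asymptotic variance depend on smoothness only through the complex of rough sets, apart from boundary cases for the variance. Rough cliques cannot be estimated at the root-$n$ rate. Rough sets that are not cliques prevent the use of the corresponding Markov restrictions.

Tangent space calculations for Markov models, such as those of Phung and Shpitser (2026), describe the efficiency that these restrictions offer in principle. For model (1), Theorem 2 says how much of it can be realized.

Several limitations remain. For rough cliques we do not claim that the rate $n^{-a(C)}$ is optimal. When some $a(B)$ equals $1/2$, we have the threshold and a lower bound on the variance, but no matching estimator. When parent sets differ, our lower bounds use the fact that $\mu$ is unknown and may be rough, and the answer for known $\mu$ may be different. Finally, the estimators are designed for the proofs. They split the sample repeatedly and evaluate $\hat Z(w)$, so practical versions would need further work.

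## References

Andersson, S. A., Madigan, D. and Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* 25, 505–541.

Chen, H. Y. (2007). A semiparametric odds ratio model for measuring association. *Biometrics* 63, 413–421.

Chen, H. Y., Rader, D. E. and Li, M. (2015). Likelihood inferences on semiparametric odds ratio model. *Journal of the American Statistical Association* 110, 1125–1135.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 293–325.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, M., Zhang, Y. and Zhou, D. (2020). Double/debiased machine learning for logistic partially linear model. arXiv:2009.14461.

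McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Phung, T. and Shpitser, I. (2026). A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925–938.

Robins, J. M., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

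Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Shpitser, I. (2023). The Lauritzen-Chen likelihood for graphical models. *AISTATS*. arXiv:2207.13794.

Tchetgen Tchetgen, E. J. (2012). Multiple-robust estimation of an odds ratio interaction. Harvard University Biostatistics Working Paper 142.

Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97, 171–180.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Woolf, B. (1955). On estimating the relation between blood group and disease. *Annals of Human Genetics* 19, 251–253.

Young, E. H. and Shah, R. D. (2024). ROSE random forests for robust semiparametric efficient estimation. arXiv:2410.03471.

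## A PROOFS

### Proof of Proposition 1

All expectations are conditional on the pilot and the covariates. We have $EU_i=\int\{Q(q^i)H_i\}q^i\,d\nu=0$, because $\emptyset\in\Gamma$.

For non-empty $B$, put $e_B=x^{a(B)}+\eta\le\kappa$. Write $e_k=e_{\{k\}}$ and $\zeta=x^\sigma+\eta\kappa$. Suppose that $B\notin\Gamma$, and that non-empty sets $B_1,\dots,B_j$ cover $B$, with $j\ge2$ bounded. Then
$$
e_{B_1}\cdots e_{B_j}\lesssim\zeta,\qquad \kappa\, e_B\le\zeta.\tag{9}
$$
Indeed, on expanding the product, the term without $\eta$ is at most $x^{a(B)}$, and every other term is at most $\eta\kappa$.

**Step 1: the mean of $\Lambda_k^i$.** The weighted conditional density of an observation is
$$
\hat\rho\,p=\frac{\hat Z}{Z}\prod_kq_k\prod_{C\in\mathcal C}(1+\varepsilon_C),\qquad\varepsilon_C=e^{(\gamma_C-\hat\gamma_C)^\top T_C}-1=O(e_C).\tag{10}
$$
Its total mass is positive and equals $1+O(\kappa)$. Only the factors with $k\in C$ involve $v_k$, and for these $e_C\le e_k$. So the normalized $v_k$-margin of (10) is $q_k+O(e_k)$.

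The contribution of a tuple $J$ to $\Lambda_k^i$ has mean equal to the product of the masses at its members, times the Lagrange interpolant of their normalized margins. The interpolant of $q_k$ itself has error $O(x^{a_k})$, by Taylor's theorem and the boundedness of the $\ell_j$. Since $\sum_{j\in J}\ell_j=1$, averaging over tuples gives
$$
E\Lambda_k^i=\{1+O(\kappa)\}\,\bar q_k^i,\qquad\int\bar q_k^i\,d\nu_k=1,\qquad\|\bar q_k^i-q_k^i\|_\infty\lesssim e_k.\tag{11}
$$
The factor $1+O(\kappa)$ is a scalar depending only on the cell. Within a cell, $\bar q_k^i$ is a polynomial in $W^i_{\mathrm{pa}(k)}$.

**Step 2: the bias.** By the independence of the samples, multilinearity, (10) and (11),
$$
E\psi_i=c_i\sum_{B\notin\Gamma}\ \sum_{\mathcal D\subseteq\mathcal C}\int\{Q_B(\bar q^i)H_i\}\prod_{C\in\mathcal D}\varepsilon_C\ q^i\,d\nu,\qquad c_i=1+O(\kappa).
$$
For $k\in B$, the function $Q_B(\bar q^i)H_i$ integrates to zero against $\bar q_k^i$. If $k$ lies in no member of $\mathcal D$, we may therefore replace $q_k^i$ by $q_k^i-\bar q_k^i$. The term indexed by $(B,\mathcal D)$ is thus
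$$
O\Big(\|H_i\|\prod_{C\in\mathcal D}e_C\prod_{k\in B\setminus\bigcup\mathcal D}e_k\Big).
$$
The sets appearing here cover $B$. By (9), the term is $O(\zeta\|H_i\|)$ unless there is exactly one factor. This happens in two ways.

First, we may have $\mathcal D=\{C\}$ with $C\supseteq B$, which forces $C\notin\Gamma$. Up to terms already bounded, these terms sum to
$$
c_i\int\{Q(\bar q^i)H_i\}\sum_{C\in\mathcal C\setminus\Gamma}\varepsilon_C\ q^i\,d\nu .
$$
Replace $c_i$ by $1$, both $\bar q^i$ and $q^i$ by $\hat q^i$, and $\varepsilon_C$ by $(\gamma_C-\hat\gamma_C)^\top T_C$. For each $C$ the error is $O(\kappa e_C\|H_i\|)=O(\zeta\|H_i\|)$. What remains is the $i$th summand of $\hat I$ applied to $\gamma^\Gamma-\hat\gamma^\Gamma$.

Second, we may have $\mathcal D=\emptyset$ and $B=\{k\}\notin\Gamma$. This term equals
$$
\int G_{ik}\,(q_k^i-\bar q_k^i)\,d\nu_k+O(\kappa e_k\|H_i\|).
$$
Within a $k$-cell, $q_k^i-\bar q_k^i$ is a polynomial in $W^i_{\mathrm{pa}(k)}$ plus $O(x^{a_k})$, and $a_k\ge\sigma$. By balance, the polynomial part contributes zero to the sum over the cell.

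Altogether,
$$
\Big|\frac1n\sum_iE\psi_i-\hat I(\gamma^\Gamma-\hat\gamma^\Gamma)\Big|\lesssim\frac\zeta n\sum_i\|H_i\|.
$$
By the Cauchy-Schwarz inequality, this gives the first term in (7).

**Step 3: the variance.** Put $D_k^i=\Lambda_k^i-E\Lambda_k^i$. By multilinearity, $\psi_i=\sum_{A\subseteq\{1,\dots,K\}}\psi_{iA}$, where $\psi_{iA}$ uses $D_k^i$ for $k\in A$ and $E\Lambda_k^i$ otherwise.

The variable $\psi_{iA}$ is an average of $m^{|A|}$ terms, one for each choice of tuples. Two distinct terms are orthogonal, since one of them is centered in a tuple that the other does not involve. In each term the weights are bounded. Moreover, $H_i$ is evaluated at points whose coordinates come from $V^i$ and from distinct independent observations, so these points have bounded density with respect to $\nu$. Hence
$$
E|\psi_{iA}|^2\lesssim m^{-|A|}\|H_i\|^2,\qquad E|\psi_{i\emptyset}-U_i|^2\lesssim\kappa^2\|H_i\|^2,
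$$
where the second bound uses (11).

Given the auxiliary data $\mathcal A$, the variables $\psi_i-U_i$ are independent. Therefore
$$
E\Big|\sum_i\{\psi_i-U_i-E[\psi_i\mid\mathcal A]\}\Big|^2\lesssim(\kappa^2+m^{-1})\sum_i\|H_i\|^2 .
$$

It remains to bound $\sum_iY_{iA}$ for $A\neq\emptyset$, where $Y_{iA}=E[\psi_{iA}\mid\mathcal A]$. These variables have mean zero, and $Y_{iA}$ is uncorrelated with $Y_{i'A}$ unless $i$ and $i'$ share a cell. For $|A|\ge2$, the second moment of the sum is thus $O(m^{-2}\sum_iN_i\|H_i\|^2)$.

Let $A=\{k\}$. In $Y_{iA}$, replace the weighted density (10) at $W^i$ by $\hat q^i$, and replace $E\Lambda_l^i$ by $\hat q_l^i$ for $l\ne k$. The change is an average of $m$ independent centered terms, one for each tuple in the $k$-cell of $i$, each with second moment $O(\kappa^2\|H_i\|^2)$. The sum of these changes has second moment
$$
O\Big(\kappa^2m^{-1}\sum_iN_i\|H_i\|^2\Big).\tag{12}
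$$
After the replacement, any $B$ containing some $l\neq k$ contributes zero, on integrating over $v_l$. Only $B=\{k\}$ remains, and only if $\{k\}\notin\Gamma$. Its contribution is
$$
D_k^i(\mathcal X_k)\int G_{ik}\,\hat q_k^i\,d\nu_k-\int G_{ik}\,dD_k^i .
$$
Within a $k$-cell, $D_k^i$ is a polynomial in $W^i_{\mathrm{pa}(k)}$, so the second part sums to zero by balance. The mass $D_k^i(\mathcal X_k)$ is the same throughout the cell, with mean zero and variance $O(1/m)$. Since $\hat q_k^i$ is a polynomial up to $O(\kappa)$, balance bounds the sum of the integrals in the first part by $O(\kappa)$ times the sum of $\|H_i\|$ over the cell. Different $k$-cells are independent, so the total is again bounded by (12). This proves (7). $\square$

### Proof of Proposition 2

**Step 1: the scores.** Call a function of $v_k$ *anchored* if it is Lipschitz and vanishes at $v_k^*$. The set $\mathcal S$ has two types of elements.

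(a) The functions $f-E_0[f\mid W]$, where $f$ is an anchored function of $v_k$ times a smooth function of $w_{\mathrm{pa}(k)}$.

(b) The functions $g(w)\,\omega(v,w)$, where $g$ is continuous, $B$ is a non-empty rough set, the $f_k$, $k\in B$, are anchored, and
$$
\omega=\frac{\partial^{|B|}}{\prod_{k\in B}\partial\xi_k}\ \frac{\exp\{\sum_{k\in B}\xi_kf_k(v_k)\}}{E_0[\exp\{\sum_{k\in B}\xi_kf_k(V_k)\}\mid W=w]}\Bigg|_{\xi=0}.
$$

Both types are bounded, lie in $\mathcal N$, and have mean zero given $W$. Anchored functions and constants span a dense subspace of $L^2(\nu_k)$. Also, $\omega$ equals $\prod_{k\in B}f_k$ plus elements of $L^2(V_A,W)$ for $A\subsetneq B$.

By induction on $|B|$, the closed span of $\mathcal S$ and $L^2(W)$ contains $L^2(V_B,W)$ for every rough $B$. By type (a), it contains every $L^2(V_k,W_{\mathrm{pa}(k)})$. This proves the density claim.

**Step 2: the priors.** Fix $\epsilon>0$ such that $(1+2\epsilon)a(B)<1/2$ for all $B\in\Delta$. For each $k$ with $\{k\}\in\Delta$, partition $[0,1]^{d_k}$ into congruent cubes with side $h_k$ and volume of order $n^{-1-\epsilon}$.

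Let $\chi_k$ be a smooth function of $w_{\mathrm{pa}(k)}$ with values in $[0,1]$ that vanishes near the boundaries of these cubes. We choose it to equal $1$ outside a set of volume $O(1/\log n)$, with derivatives of order $j$ of size $O((\log n/h_k)^j)$.

Put $\delta_k=n^{-(1+2\epsilon)a_k}$ and $\delta_B=\prod_{k\in B}\delta_k$. The product of $\delta_k\chi_k$ with any function that is bounded by one and constant on cubes has $C^{s_k}$ norm
$$
O\big(\delta_k(\log n/h_k)^{s_k}\big)=o(1).\tag{13}
$$

Index the chosen scores of type (b) by $l$, with ingredients $B_l$, $g_l$, $f_{lk}$ and $\omega_l$, and select a vertex $k_l\in B_l$. For $k\in B_l$, let $\vartheta_{lk}(w_{\mathrm{pa}(k)})$ be a phase that is constant on each cube. We write $E_\vartheta$ for expectation when all these phases are independent and uniform on $[0,2\pi)$.

Let $\tau=\theta/\sqrt n$, and let $\tau_l$ be the coordinate belonging to score $l$. Define
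$$
D(w)=1+\frac1{\log n}\sum_lg_l(w)\cos\Big(\sum_{k\in B_l}\vartheta_{lk}\Big),\qquad
\varphi_l=\frac\pi2-\frac{2^{|B_l|}\log n}{\delta_{B_l}}\,\tau_l .
$$
Given the phases, take $\gamma=\gamma_0+u/\sqrt n$ and $\mu=\mu_0D/\int\mu_0D$. To obtain $\alpha_k$, add to $\alpha_{0,k}$ each chosen function $f$ of type (a) at vertex $k$, multiplied by its coordinate of $\tau$. Then add
$$
\sum_{l:\,k\in B_l}\delta_{lk}\,\chi_k\,f_{lk}(v_k)\cos\big(\vartheta_{lk}+\varphi_l1\{k=k_l\}\big),\qquad\delta_{lk}=\delta_k.
$$
Let $p_{\vartheta,\tau}$ be the resulting density (1). The prior draws the phases from the uniform law reweighted by $(\int\mu_0D)^n$. Claim 1 follows from (13), since $P_0$ is interior.

**Step 3: clusters.** The reweighting cancels the normalization of $\mu$. So $\mathbb M_{n,\theta}$ has density proportional to
$$
E_\vartheta\prod_i\mu_0(W^i)\,D(W^i)\,p_{\vartheta,\tau}(V^i\mid W^i).
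$$
The law of the covariates does not depend on $\theta$. It is a mixture of i.i.d. laws with densities $\mu_0\{1+O(1/\log n)\}$.

Link two observations if they share a cube for some $k$, and call the connected components *clusters*. Counting spanning trees, the expected number of connected sets of size $j$ is $O(n^{1-(j-1)\epsilon})$. Thus all but $O_P(n^{1-\epsilon})$ observations are isolated. With probability tending to one, every cluster has size at most $2+1/\epsilon$, and we work on this event.

Distinct clusters involve distinct phases. Given the covariates they are therefore independent, and a cluster $\mathcal K$ has likelihood
$$
F_{\mathcal K}(\tau)=\frac{E_\vartheta\prod_{i\in\mathcal K}D(W^i)\,p_{\vartheta,\tau}(V^i\mid W^i)}{E_\vartheta\prod_{i\in\mathcal K}D(W^i)}.
$$

**Step 4: derivatives.** Regard $F_{\mathcal K}$ as a function of the free variables $\delta_{lk}$ and $\varphi_l$, and of the coordinates of $\tau$ other than the $\tau_l$. On bounded ranges of these variables it is bounded away from zero, and its derivatives of each fixed order are bounded, uniformly in $n$ and $\mathcal K$.

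If $\delta_{lk}=0$ for some $k\in B_l$, then $F_{\mathcal K}$ does not depend on $\varphi_l$. This is clear for $k=k_l$. Otherwise, subtract $\varphi_l$ from every value of $\vartheta_{lk_l}$ and add it to every value of $\vartheta_{lk}$. This preserves both $D$ and the uniform law, and it removes $\varphi_l$.

So a derivative of $F_{\mathcal K}$ that involves $\varphi_l$ vanishes on each hyperplane $\delta_{lk}=0$, $k\in B_l$. It equals the integral of its mixed derivative in these variables over the box $\prod_{k\in B_l}[0,\delta_k]$, and is therefore $O(\delta_{B_l})$. By the chain rule and the choice of $\epsilon$, there is $c'\in(0,1/2)$ such that
$$
\nabla_\tau F_{\mathcal K}=O(\log n),\qquad\nabla^2_\tau F_{\mathcal K}=O\Big(1+\sum_l\frac{\log^2n}{\delta_{B_l}}\Big)=O(n^{1/2-c'}).\tag{14}
$$

Let $S_{\mathcal K}=\nabla_\tau\log F_{\mathcal K}(0)$, and consider an isolated observation $(v,w)$. Set all $\delta_{lk}$ and all coordinates of $\tau$ other than the $\tau_l$ to zero. There, the mixed derivative of $F_{\mathcal K}$ in $(\delta_{lk})_{k\in B_l}$ equals
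$$
p_0\,\omega_l\prod_{k\in B_l}\chi_k\cdot E_\vartheta\Big[D\prod_{k\in B_l}\cos(\vartheta_{lk}+\varphi_l1\{k=k_l\})\Big]
=p_0\,\omega_l\prod_{k\in B_l}\chi_k\cdot\frac{g_l\cos\varphi_l}{2^{|B_l|}\log n}.
$$
Differentiate in $\varphi_l$ at $\pi/2$, integrate over the box, and multiply by $d\varphi_l/d\tau_l$. This shows that coordinate $l$ of $S_{\mathcal K}$ is
$$
g_l\,\omega_l\prod_{k\in B_l}\chi_k+O(\log n\cdot\max_k\delta_k).
$$
The other coordinates of $S_{\mathcal K}$ are the ordinary scores up to $O(\max_k\delta_k)$, and $F_{\mathcal K}(0)=p_0+o(1)$.

Thus $S_{\mathcal K}$ is bounded for isolated observations. It equals $S(v,w)+o(1)$ uniformly, except on an $O_P(1/\log n)$ fraction of them. By (14), the remaining clusters contribute $O_P(n^{1-\epsilon}\log^2n)$ to $\sum_{\mathcal K}|S_{\mathcal K}|^2$. The law of large numbers now gives, in $\mathbb M_{n,0}$-probability,
$$
\frac1n\sum_{\mathcal K}E[S_{\mathcal K}S_{\mathcal K}^\top\mid W^1,\dots,W^n]\to\Sigma,\qquad\frac1n\sum_{\mathcal K}S_{\mathcal K}S_{\mathcal K}^\top\to\Sigma.\tag{15}
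$$

**Step 5: the expansion.** By (14),
$$
y_{\mathcal K}:=\frac{F_{\mathcal K}(\tau)}{F_{\mathcal K}(0)}-1=\tau^\top S_{\mathcal K}+O(n^{-1/2-c'}).
$$
Since $F_{\mathcal K}(\tau)$ is a density, both $y_{\mathcal K}$ and $S_{\mathcal K}$ have conditional mean zero under $\mathbb M_{n,0}$. The sum of the remainders therefore has conditional variance $O(n^{-2c'})$.

Also $\max_{\mathcal K}|y_{\mathcal K}|=O(n^{-1/2}\log n)$, and $\sum_{\mathcal K}y_{\mathcal K}^2\to\theta^\top\Sigma\theta$ in probability by (15). Expanding $\sum_{\mathcal K}\log(1+y_{\mathcal K})$ gives Claim 2 with $X_n=n^{-1/2}\sum_{\mathcal K}S_{\mathcal K}$. The convergence $X_n\Rightarrow N(0,\Sigma)$ follows from (15) and the Lindeberg theorem, applied conditionally on the covariates.

**Step 6: a fixed covariate density.** If every random vertex has all of $W$ as parents, use a common partition for all $k$ and keep $\mu=\mu_0$. In a cube with center $w_0$, give the phases the joint density $D(w_0)$ with respect to the uniform law, independently across cubes.

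The clusters are now the occupied cubes, and $F_{\mathcal K}=E_\vartheta[D(w_0)\prod_{i\in\mathcal K}p_{\vartheta,\tau}(V^i\mid W^i)]$. Since $g_l(w_0)=g_l(W^i)+o(1)$ uniformly, Steps 4 and 5 apply unchanged. $\square$
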